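\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newenvironment{proof}{\par\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{\textbf{A closed range theorem for convex infinite systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable reverse Farkas Lemma of Dinh, Goberna and Volle rests on two
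hypotheses: a certain set of dual certificates is weak$^{*}$ closed, and the
objective function is finite at some solution of the system (the hidden
assumption). This paper proves that, in every Banach space, the set of
certificates is weak$^{*}$ closed as soon as it is closed in norm. The result
covers countable systems, conic systems and continuous systems with a compact
index set, has a local form, and extends to Fr\'echet spaces. It carries the
dual half of Banach's closed range theorem from linear equations to convex
inequalities. As a consequence, if the dual of a convex problem is solvable
for all small linear perturbations of the objective function, then the hidden
assumption holds and there is no duality gap. No constraint qualification,
reflexivity or weak compactness is required. In separable nonreflexive Banach
spaces we also find the exact number of constraints at which the closed range
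theorem breaks down. Applications to existence theorems, Fenchel duality and
minimax equalities are given.
\end{abstract}

\textbf{Key words} Convex infinite systems; Farkas Lemma; Closed range
theorem; Duality gap; Nonreflexive spaces

\textbf{Mathematics Subject Classification} Primary 90C25; Secondary 49N15;
46N10; 46B10

\section{Introduction}

Let $X$ be a real Hausdorff locally convex space and let $\Gamma(X)$ be the
class of proper, convex and lower semicontinuous (lsc) functions on $X$. Our
object of study is the system
\begin{equation}\label{sigma}
\sigma:=\{f_i(x)\le 0,\ i\in I;\ x\in C\},
\end{equation}
with $f_i\in\Gamma(X)$ for all $i\in I$ and $C\subset X$ nonempty, closed and
convex. We write $A$ for its solution set.

Given $f\in\Gamma(X)$, a stable reverse Farkas Lemma says that every
inequality $f(x)-\langle x^*,x\rangle\ge s$ valid on $A$ has a certificate
involving finitely many multipliers. Correcting a statement of \cite{DGLS07},
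Dinh, Goberna and Volle \cite[Theorem 4.2]{DGV23} derived such a lemma from
the \emph{hidden assumption} $A\cap\dom f\ne\emptyset$ and the weak$^*$
closedness of $\epi f^*+K$, where $K$ is the characteristic cone of $\sigma$.
Weak$^*$ closedness conditions of this kind are also necessary, and they are
the standard dual criteria for Farkas lemmas, sum rules and strong duality
(see \cite{Bot10,BJ05,CK77,DGV25,FLN09,JL08} and the survey \cite{DJ14}). In a
nonreflexive Banach space, such as $c_0$, $\ell^1$, $L^1$ or $C[0,1]$, a norm
closed convex subset of the dual need not be weak$^*$ closed, and bounded
approximate solutions of $\sigma$ need not produce a solution. This raises two
questions, one for each hypothesis:

(Q1) \textit{Is it enough that $\epi f^*+K$ be closed in norm?}

(Q2) \textit{Can the hidden assumption, and the absence of a duality gap, be
deduced from the solvability of the dual problems alone?}

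We answer both in the affirmative, in all Banach and Fr\'echet spaces, when
the constraints depend upper semicontinuously on an index running over a
$\sigma$-compact space. This includes finite, countable and conic systems.

For a linear equation $Tx=0$ between Banach spaces, the positive answer to
(Q1) is part of Banach's closed range theorem: the range of $T^*$ is norm
closed if and only if it is weak$^*$ closed \cite[Theorem 4.14]{Rudin}. The
same holds for the linear span of a weak$^*$ closed convex set
\cite[V.5.9]{DS58}. These are the closest earlier results that we know of, and
both concern subspaces. Their proofs, like that of the Attouch--Brezis theorem
\cite{AB86}, obtain a uniform bound from Baire's theorem and then apply the
Krein--\v{S}mulian theorem. For inequalities the corresponding bound on the
multipliers is false even in $\R^2$ (Remark \ref{rem:unbounded}), so another
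argument is needed. To our knowledge the answer to (Q1) is new already for one
linear conic constraint, and for the sum of two weak$^*$ closed convex cones.

As for (Q2), the classical dual criterion for a zero gap asks that the dual
value be bounded on a Mackey neighborhood of the origin \cite{Rock74}, which
forces weak compactness of the primal sublevel sets. Recent work on the gap
between a problem and its relaxation to the bidual relies on Slater and
continuity conditions \cite{CHL26}, while the Farkas lemmas without closedness
of \cite{PTZ26} are set in Hilbert spaces. Our answer uses none of these
conditions. It is reminiscent of James' theorem (see \cite{MW17}), since
attainment for all linear perturbations yields a topological conclusion, but
here the attainment is on the dual side and no weak compactness results.

Section 2 fixes the notation and describes the sets of certificates. Section 3
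gives three counterexamples which delimit what can be true. The main results
are in Section 4: Theorem \ref{thm:CR}, a local closed range theorem for
convex sets; Theorem \ref{thm:Farkas}, which answers (Q1); Theorem
\ref{thm:gap}, which answers (Q2); Theorem \ref{thm:generic}, which shows that
a duality gap makes the dual problem generically unsolvable; and Theorem
\ref{thm:card}, which determines how many arbitrary constraints are allowed in
a separable space. Section 5 applies them to convex systems, conjugate
calculus, minimax equalities, discretization and relaxation.

\section{Preliminaries}

The indicator of a set $S$ is $\delta_S$, and $\cone S$ is the convex cone
generated by $S\cup\{0\}$. The conjugate of $g:X\to\overline{\R}$ is
$g^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-g(x)\}$. Except in Proposition
\ref{prop:bidual}, conjugates of functions on $X^*$ are defined on $X$. A bar
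over a subset of a dual space denotes weak$^*$ closure. Following
\cite{Bot10}, $S$ is \emph{$w^*$-closed regarding} $U$ when
$\overline{S}\cap U=S\cap U$. A \emph{convex series} is a series
$\sum_k\mu_ku_k$ with $\mu_k\ge0$ and $\sum_k\mu_k=1$. The \emph{dominating
number} $\mathfrak d$ is the least number of compact sets needed to cover
$\N^{\N}$; it satisfies $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ \cite{Blass}.

If $g_1,\dots,g_m\in\Gamma(X)$ have a proper sum, then
\begin{equation}\label{sum}
\epi(g_1+\dots+g_m)^*=\overline{\epi g_1^*+\dots+\epi g_m^*},
\end{equation}
and the closure is superfluous when all of them, except possibly one, are
finite and continuous (see \cite{Bot10}).

Let $E$ be a Fr\'echet space. A \emph{disc} is an absolutely convex
$w^*$-compact subset $M$ of $E^*$. Its span $E^*_M$, normed by the gauge of
$M$, is a Banach space. Every $w^*$-compact set lies in a disc, and countably
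many discs cover $E^*$, so all $w^*$-closed sets are $w^*$-$\sigma$-compact.
If $E$ is separable, discs are $w^*$-metrizable. The Krein--\v{S}mulian
theorem \cite[IV.6.4]{Schaefer} states that a convex subset of $E^*$ is
$w^*$-closed if its intersection with every disc is $w^*$-closed.

We say that a sequence in $E^*$ converges \emph{in norm} if it converges in
some $E^*_M$ (this is Mackey convergence). It then converges weak$^*$. A set
$U\subset E^*$ is \emph{norm open} if for each $z\in U$ and each disc $M$
there is $\theta>0$ with $z+\theta M\subset U$. A set $S$ is \emph{norm closed
regarding} $U$ if it contains each point of $U$ that is the norm limit of a
sequence in $S$, and \emph{norm closed} if this holds with $U=E^*$. When $E$
is a Banach space these are the usual notions for the dual norm. In general,
strongly open sets are norm open and strongly closed sets are norm closed. For
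$E=X\times\R$, norm convergence is componentwise, and $W\times\R$ is norm open
whenever $W\subset X^*$ is.

We return to $\sigma$ and $f\in\Gamma(X)$. The inequality
$f(x)-\langle x^*,x\rangle\ge s$ is a consequence of $\sigma$ exactly when
$(x^*,-s)$ belongs to
\[
\cE:=\epi(f+\delta_A)^*.
\]
Put $\Delta:=\bigcup_{i\in I}\epi f_i^*$, so that the characteristic cone is
$K:=\epi\delta_C^*+\cone\Delta$. For a finitely supported family of
nonnegative multipliers $\lambda\in\R^{(I)}_+$, let
$L_\lambda:=f+\delta_C+\sum_{\lambda_i>0}\lambda_if_i$. The certificates in
statements (ii) and (iii) of \cite[Theorem 4.2]{DGV23} correspond,
respectively, to the sets
\[
\cF:=\epi f^*+K\qquad\text{and}\qquad
\cL:=\bigcup_{\lambda\in\R^{(I)}_+}\epi L_\lambda^*.
\]
Both are convex, the second one because
$L_{\theta\lambda+(1-\theta)\mu}=\theta L_\lambda+(1-\theta)L_\mu$ for
$0<\theta<1$. Both are stable under addition of $\{0\}\times\R_+$, and
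$\cF\subset\cL\subset\cE$.

\emph{Throughout the paper, $\cD$ stands for either of the sets $\cF$ and
$\cL$.} For $x^*\in X^*$ we consider the primal and dual problems
\begin{align*}
(P_{x^*}):\qquad p(x^*)&:=\inf\{f(x)-\langle x^*,x\rangle:\ x\in A\},\\
(D_{x^*}):\qquad d(x^*)&:=\sup\{s\in\R:\ (x^*,-s)\in\cD\}.
\end{align*}
Thus $(D_{x^*})$ is the Lagrange dual if $\cD=\cL$, and the Fenchel--Lagrange
dual if $\cD=\cF$. We call it \emph{solvable} when $d(x^*)$ is finite and
attained. This notion makes no reference to $p(x^*)$. The function $d$ is
concave, $d\le p$, and
\begin{equation}\label{sandwich}
\cD\subset\epi(-d)\subset\overline{\cD}\subset\cE=\epi(-p).
\end{equation}

The role of the hidden assumption
\begin{equation}\tag{H}
A\cap\dom f\ne\emptyset
\end{equation}
is summarized by the following dichotomy, which is due to Dinh, Goberna and
Volle.

\begin{lemma}\label{lem:DGV}
If \textup{(H)} holds, then $\overline{\cD}=\cE$. If \textup{(H)} fails, then
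$\overline{\cD}$ is a union of vertical lines $\{x^*\}\times\R$.
\end{lemma}

\begin{proof}
For $\cD=\cF$ these statements are contained in \cite[Lemma 4.3 and Theorem
4.3]{DGV23}. If every $L_\lambda$ is proper, \eqref{sum} gives
$\cL\subset\overline{\cF}$, whence $\overline{\cL}=\overline{\cF}$. Otherwise
some $L_\lambda$ is identically $+\infty$; then (H) fails and
$\cL=X^*\times\R$.
\end{proof}

Our only hypothesis on the constraints is the following one.

\medskip
\noindent$(\Sigma)$\quad \textit{$I$ is a $\sigma$-compact topological space
and, for each $x\in X$, the function $i\mapsto f_i(x)$ is upper semicontinuous
(usc).}
\medskip

It holds for every finite or countable system, with the discrete topology, and
for continuous systems with a compact index set. It also holds for a conic
constraint $g(x)\in-P$, where $P$ is a closed convex cone in a metrizable
locally convex space $Y$, and $g:X\to Y$ satisfies $y^*\circ g\in\Gamma(X)$
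for all $y^*$ in the positive dual cone $P^+$. In that case one takes $I=P^+$
with the weak$^*$ topology and $f_{y^*}=y^*\circ g$.

\begin{lemma}\label{lem:Ksigma}
Let $X$ be a Fr\'echet space.\newline
$\mathrm{(i)}$ Let $T$ be a $\sigma$-compact space and let
$g_t:X\to\R\cup\{+\infty\}$, $t\in T$, be such that $t\mapsto g_t(x)$ is usc
for each $x$. Then $\bigcup_{t\in T}\epi g_t^*$ is
$w^*$-$\sigma$-compact.\newline
$\mathrm{(ii)}$ Under $(\Sigma)$, the set $\cD$ is $w^*$-$\sigma$-compact.
\end{lemma}

\begin{proof}
(i) We may suppose that $T$ is compact. The function
$(t,x^*)\mapsto g_t^*(x^*)$ is a supremum of lsc functions on
$T\times(X^*,w^*)$, so its epigraph is closed. The set in question is the
projection of that epigraph along the compact factor $T$. Hence it is
$w^*$-closed, and so $w^*$-$\sigma$-compact.

(ii) By (i), $\Delta$ is $w^*$-$\sigma$-compact. Finite sums and conic hulls
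preserve $\sigma$-compactness, which settles the case of $\cF$. For $\cL$,
apply (i), for each $m\ge0$, to the functions
$f+\delta_C+\sum_{j=1}^m\lambda_jf_{i_j}$ indexed by
$T=(\,]0,+\infty[\,\times I)^m$.
\end{proof}

\section{Three counterexamples}

In this section $f\equiv0$ and the $f_i$ are finite and continuous, so that
$\cF=\cL=K$ by \eqref{sum}. The first example shows that (Q1) cannot be
settled by comparing closures, since the norm closure and the weak$^*$ closure
of $K$ may differ even for one constraint. It also shows that in (Q2) it is
not enough to have a Lipschitz dual value which is attained on a dense set.

\begin{example}\label{ex:c0}\upshape
Let $C$ be the closed unit ball of $X=c_0$, let $I=\{1\}$ and
\[
f_1(x)=\sum_{n\ge1}2^{-n}|x_{n+1}-x_n|.
\]
Then $A=\{0\}$ and $p\equiv0$. Take $a\in\ell^1$. Testing
$\lambda f_1(x)-\langle a,x\rangle$ at $x=\pm(e_1+\dots+e_m)$ and letting
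$m\to\infty$, we get $d(a)\le-|\sum_na_n|$. If $a$ has finite support and
$\lambda:=\max_n2^n|\sum_{k>n}a_k|$, then for all $x\in C$
\[
\langle a,x\rangle=x_1\sum_na_n+\sum_n\Big(\sum_{k>n}a_k\Big)(x_{n+1}-x_n)
\le\Big|\sum_na_n\Big|+\lambda f_1(x).
\]
So $(D_a)$ is solvable, with value $-|\sum_na_n|$. As $d$ is a finite supremum
of $1$-Lipschitz functions, this formula for $d(a)$ extends to all
$a\in\ell^1$. There is therefore a duality gap whenever $\sum_na_n\ne0$. The
norm closure of $K$ is $\{(a,r):r\ge|\sum_na_n|\}$, whereas
$\overline K=\ell^1\times\R_+$.
\end{example}

Next, some restriction on the index set is needed in every nonreflexive Banach
space.

\begin{example}\label{ex:index}\upshape
Let $X$ be a Banach space and $\xi\in X^{**}\setminus X$. Let $Z$ be a norm
closed subspace of $X^*$ on which $\xi$ agrees with no element of $X$, for
instance $Z=X^*$. Write $Z=\bigcup_{i\in I}B_i$ with each $B_i$ nonempty,
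convex and norm compact. Take $C=X$ and
\[
f_i(x)=\max_{z\in B_i}\{\langle z,x\rangle-\xi(z)\}.
\]
The norm and weak$^*$ topologies agree on $B_i$, so $\xi+\delta_{B_i}$ is
$w^*$-lsc and equals $f_i^*$. Hence $K=\epi(\xi+\delta_Z)$ is norm closed and
contains no vertical line. A solution of $\sigma$ would agree with $\xi$ on
$Z$, so $A=\emptyset$. By Lemma \ref{lem:DGV}, $K$ is not $w^*$-closed. If
$Z=X^*$, all the dual problems are solvable.
\end{example}

Finally, completeness cannot be dispensed with in any normed space.

\begin{example}\label{ex:complete}\upshape
Let $X$ be an incomplete normed space and let $\xi$ be a point of its
completion outside $X$. Take $C=X$, $I=\{1\}$ and $f_1(x)=\|x-\xi\|$. Then
$f_1^*$ equals $\xi$ on the dual unit ball and $+\infty$ elsewhere. So
$K=\epi\xi$ is norm closed and all the dual problems are solvable. However,
$A=\emptyset$ and $K$ is not $w^*$-closed.
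\end{example}

\section{The closedness condition revisited}

We begin with two lemmas on a nonempty convex subset $G$ of an arbitrary
Hausdorff locally convex space. They involve the following properties:

(L) \textit{the intersection of $G$ with every line is closed;}

(C) \textit{every convex series of points of $G$ converges to a point of $G$.}

\noindent Convex series are a classical tool in open mapping theorems
\cite{Jameson} and in proofs of James' theorem \cite{MW17}. Here we use a
series which stays outside $G$ at every finite stage and reaches $G$ in the
limit, however its terms are chosen.

\begin{lemma}\label{lem:series}
Assume that $G$ satisfies \textup{(L)} and \textup{(C)}, and that $0\notin G$.
One can assign a number $t(u_1,\dots,u_n)>0$ to every nonempty finite sequence
in $G$ in such a way that, for every infinite sequence $(u_n)$ in $G$, the
numbers $t_n:=t(u_1,\dots,u_n)$ satisfy
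\[
\sum_{k=1}^\infty t_k\le1,\qquad
s_n:=\sum_{k=1}^nt_ku_k\notin G\quad(n\ge0),\qquad
s:=\sum_{k=1}^\infty t_ku_k\in G.
\]
\end{lemma}

\begin{proof}
Put $\tau_n:=t_1+\dots+t_n$, with $\tau_0=0$ and $s_0=0$. Suppose that
$t_1,\dots,t_{n-1}$ have been defined, with $\tau_{n-1}<1$ and
$s_{n-1}\notin G$. The set
\[
\{\theta\in[0,1-\tau_{n-1}]:\ s_{n-1}+\theta u_n\in G\}
\]
is closed by (L), contains $1-\tau_{n-1}$ by convexity, and does not contain
$0$. Let $\theta_n>0$ be its minimum, and define
\[
\eta_n:=\min\{\theta_n/2,\,4^{-n}\},\qquad t_n:=\theta_n-\eta_n.
\]
Then $t_n>0$ depends only on $u_1,\dots,u_n$, and
\begin{equation}\label{step}
\tau_n<1,\qquad s_n\notin G,\qquad s_n+\eta_nu_n\in G.
\end{equation}

It remains to prove that $s$ exists and belongs to $G$. The numbers
$r_n:=\sum_{k>n}t_k$ are positive and tend to $0$. By (C), the three series
\[
w_n:=\frac1{r_n}\sum_{k>n}t_ku_k,\qquad z:=\sum_{k\ge1}2^{-k}u_k,\qquad
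z_n:=\frac1{1-2^{-n}}\sum_{k\ne n}2^{-k}u_k
\]
converge to points of $G$. So $s$ exists, $s=s_n+r_nw_n$, and
$2^nz=u_n+(2^n-1)z_n$. It follows that
\[
s+2^n\eta_nz=(s_n+\eta_nu_n)+r_nw_n+(2^n-1)\eta_nz_n.
\]
Let $c_n:=1+r_n+(2^n-1)\eta_n$. By \eqref{step} and convexity, the point
$c_n^{-1}(s+2^n\eta_nz)$ lies in the finite-dimensional convex set
$G':=G\cap\spn\{s,z\}$. Since $2^n\eta_n\to0$ and $c_n\to1$, these points
converge to $s$. If $y$ is a relative interior point of $G'$, we thus have
$(1-\theta)y+\theta s\in G'$ for all $\theta\in[0,1[$
\cite[Theorem 6.1]{Rock70}, and (L) yields $s\in G$.
\end{proof}

The second part of the next proof follows the pattern of Hurewicz's theorem,
which detects the failure of $\sigma$-compactness by a relatively closed copy
of $\N^\N$ (see \cite[Theorem 7.10]{Kechris}).

\begin{lemma}\label{lem:closed}
Assume that $G$ satisfies \textup{(L)} and \textup{(C)}. Then $G$ is closed in
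each of the following cases:\newline
$\mathrm{(i)}$ $G$ is a countable union of closed sets.\newline
$\mathrm{(ii)}$ The closure of $G$ is metrizable and $G$ is a union of fewer
than $\mathfrak d$ closed sets.
\end{lemma}

\begin{proof}
Suppose that $G$ is not closed. All the hypotheses are invariant under
translations, so we may assume that $0$ is in the closure of $G$ but not in
$G$. We use the notation of Lemma \ref{lem:series}.

(i) Let $G=\bigcup_{n\ge1}G_n$ with each $G_n$ closed. We choose inductively
points $u_n\in G$ and closed absolutely convex neighborhoods
$V_1\supset V_2\supset\cdots$ of $0$. Once $u_1,\dots,u_{n-1}$ are known, the
point $s_{n-1}$ is determined and lies outside $G_n$. So we can choose $V_n$
with
\[
(s_{n-1}+V_n)\cap G_n=\emptyset,
\]
and then $u_n\in G\cap V_n$. For the resulting sequence we have $u_k\in V_n$
for all $k\ge n$, and hence $s-s_{n-1}=\sum_{k\ge n}t_ku_k\in V_n$. Therefore
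$s\notin G_n$ for every $n$, which contradicts $s\in G$.

(ii) Take a sequence $v_k\to0$ in $G$. For a finite or infinite set
$a=\{k_1<k_2<\cdots\}\subset\N$, define
\[
\Phi(a):=\sum_nt(v_{k_1},\dots,v_{k_n})\,v_{k_n}.
\]
Let $V$ be a closed absolutely convex neighborhood of $0$, and let $m$ be such
that $v_k\in V$ for all $k>m$. Then
$\Phi(a)-\Phi(a\cap\{1,\dots,m\})\in V$ for all $a$. Thus $\Phi$ is a uniform
limit of continuous maps on the compact space $\{0,1\}^\N$, and so it is
continuous. By Lemma \ref{lem:series}, $\Phi^{-1}(G)$ consists exactly of the
infinite subsets of $\N$, and these form a space homeomorphic to $\N^\N$. By
hypothesis, $\Phi^{-1}(G)$ is also a union of fewer than $\mathfrak d$ compact
sets. This contradicts the definition of $\mathfrak d$.
\end{proof}

\begin{theorem}[Closed range theorem for convex sets]\label{thm:CR}
Let $E$ be a Fr\'echet space, let $S\subset E^*$ be convex, and let
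$U\subset E^*$ be a norm open convex set which meets $S$. Assume that
$S\cap U=F\cap U$, where $F$ is a countable union of $w^*$-closed sets or,
when $E$ is separable, a union of fewer than $\mathfrak d$ such sets. Then the
following are equivalent:\newline
$\mathrm{(i)}$ $S$ is $w^*$-closed regarding $U$.\newline
$\mathrm{(ii)}$ $S$ is norm closed regarding $U$.\newline
$\mathrm{(iii)}$ A point $z\in U$ belongs to $S$ whenever $[y,z[\,\subset S$
for some $y\ne z$, and also whenever $z$ is the sum of a convex series of
points of $S\cap M$ for some disc $M$.\newline
In particular, a norm closed, $w^*$-$\sigma$-compact convex subset of $E^*$ is
$w^*$-closed.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ Norm convergence implies weak$^*$
convergence.

$[\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}]$ In the first case $z$ is a norm
limit of points of $[y,z[$. In the second case the partial sums, divided by
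the sums of their coefficients, belong to $S$ and converge to $z$ in $E^*_M$.

$[\mathrm{(iii)}\Longrightarrow\mathrm{(i)}]$ We proceed in three steps.

\emph{Step 1: if $e\in S$ and $N$ is a disc with $e+N\subset U$, then
$G:=S\cap(e+N)$ is $w^*$-closed.} A line meets $G$ in a bounded interval whose
endpoints lie in $e+N\subset U$. So (iii) gives (L). A convex series of points
of $G$ converges in norm, and hence weak$^*$, to a point of $e+N$. So (iii)
gives (C). Since $G=F\cap(e+N)$, Lemma \ref{lem:closed} applies in the space
$(E^*,w^*)$.

\emph{Step 2: an enlargement of $S$ with the same trace on $U$.} Define
\[
\widehat S:=\bigcap_{e\in S\cap U}\big(e+\R_+(S-e)\big).
\]
This set is convex and contains $S$. A point $y$ belongs to it if and only if,
for each $e\in S\cap U$, one has $e+\theta(y-e)\in S$ for some $\theta>0$, and
then for all smaller $\theta>0$. We claim that
\begin{equation}\label{segment}
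y\in\widehat S,\ e\in S\cap U\quad\Longrightarrow\quad[e,y]\cap U\subset S.
\end{equation}
Write $y_\theta:=e+\theta(y-e)$ and suppose that $y_\beta\in U\setminus S$ for
some $\beta\in\,]0,1]$. Let $\alpha:=\sup\{\theta\in[0,\beta]:y_\theta\in S\}$.
Then $y_\alpha\in U$, because $U$ is convex. Also $y_\alpha\in S$, trivially
if $\alpha=0$ and by (iii) otherwise. Hence $\alpha<\beta$. The definition of
$\widehat S$, used at the point $y_\alpha\in S\cap U$, now gives
$y_\theta\in S$ for all $\theta>\alpha$ close to $\alpha$. This contradicts the
choice of $\alpha$ and proves \eqref{segment}. Since $S\cap U\ne\emptyset$, it
follows that $\widehat S\cap U=S\cap U$.

\emph{Step 3: $\widehat S$ is $w^*$-closed.} Let $M$ be a disc and let
$(y_\nu)$ be a net in $\widehat S\cap M$ with weak$^*$ limit $y$. Fix
$e\in S\cap U$. Choose a disc $N\supset M-e$ and $\theta\in\,]0,1]$ such that
$e+\theta N\subset U$. By \eqref{segment},
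\[
e+\theta(y_\nu-e)\in S\cap(e+\theta N)\quad\text{for all }\nu.
\]
This set is $w^*$-closed by Step 1, so $e+\theta(y-e)\in S$. As $e$ was
arbitrary, $y\in\widehat S$. Thus $\widehat S\cap M$ is $w^*$-closed for every
disc $M$, and $\widehat S$ is $w^*$-closed by the Krein--\v{S}mulian theorem.

We conclude that $\overline S\cap U\subset\widehat S\cap U=S\cap U$.
\end{proof}

We can now answer (Q1). The hidden assumption appears among the conclusions.

\begin{theorem}[Norm characterization of the stable reverse Farkas Lemma]
\label{thm:Farkas}
Let $X$ be a Fr\'echet space and assume $(\Sigma)$. Let $W\subset X^*$ be a
norm open convex set containing a point at which $d$ is finite. Then the
following are equivalent, and each of them implies \textup{(H)}:\newline
$\mathrm{(i)}$ For all $(x^*,s)\in W\times\R$,
\[
\big[\,x\in C,\ f_i(x)\le0\ \ \forall i\in I\ \Longrightarrow\
f(x)-\langle x^*,x\rangle\ge s\,\big]\iff(x^*,-s)\in\cD.
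\]
$\mathrm{(ii)}$ $\cD$ is $w^*$-closed regarding $W\times\R$.\newline
$\mathrm{(iii)}$ $\cD$ is norm closed regarding $W\times\R$.\newline
$\mathrm{(iv)}$ $\cD$ contains each point of $W\times\R$ which is the endpoint
of a half-open segment in $\cD$, or the sum of a convex series of points of
$\cD$ lying in a common disc.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:Ksigma}, Theorem \ref{thm:CR} applies with $E=X\times\R$,
$S=F=\cD$ and $U=W\times\R$. So (ii), (iii) and (iv) are equivalent. Statement
(i) says that $\cD$ and $\cE$ have the same trace on $W\times\R$.

$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ This follows from
\eqref{sandwich}.

$[\mathrm{(ii)}\Longrightarrow\mathrm{(H)}\text{ and }\mathrm{(i)}]$ Let $d$
be finite at $x_0^*\in W$. By (ii), $\overline{\cD}$ meets the line
$\{x_0^*\}\times\R$ without containing it. By Lemma \ref{lem:DGV}, (H) holds
and $\overline{\cD}=\cE$. Now (ii) is the same as (i).
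\end{proof}

\begin{remark}\upshape
Under (H), $d$ is finite on $\dom f^*$, so one may take $W=X^*$. Hence, for
Fr\'echet spaces and under $(\Sigma)$, the non-asymptotic Farkas Lemma
\cite[Theorem 4.2]{DGV23} and the KKT characterization \cite[Proposition
5.3]{DGV23} hold as soon as $\epi f^*+K$ is norm closed. In a reflexive Banach
space the equivalence of (ii) and (iii) is of course Mazur's theorem.
\end{remark}

\begin{remark}\label{rem:unbounded}\upshape
Closedness gives no local bound on the multipliers. Let $X=C=\R^2$,
$f\equiv0$, $I=\{1\}$, $u_\theta=(\cos\theta,\sin\theta)$ and
\[
f_1(x)=\sup_{0<\theta\le2\pi}\theta\,\max\{\langle u_\theta,x\rangle-1,\,0\}.
\]
Then $A$ is the Euclidean unit ball. For $x^*=\rho u_\theta$ with $\rho\ge0$,
the multiplier $\rho/\theta$ certifies the value $p(x^*)=-\rho$. So $\cL=\cE$
is closed. If $\theta<2\pi$, no smaller multiplier does so, because
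$f_1((1+t)u_\theta)=\theta t+o(t)$ as $t\downarrow0$. The least multiplier is
thus unbounded on every neighborhood of $x^*=0$.
\end{remark}

To deal with (Q2) we need a version of Theorem \ref{thm:CR} for functions, in
which norm closedness is automatic.

\begin{lemma}\label{lem:function}
Let $X$ be a Fr\'echet space and let $h:X^*\to\overline{\R}$ be convex and
finite on a nonempty norm open convex set $W$. Put $U:=W\times\R$, and let
$F\subset X^*\times\R$ be a countable union of $w^*$-closed sets.\newline
$\mathrm{(i)}$ Assume that $F\cap U\subset\epi h$ and that for each $x^*\in W$
there is an integer $m$ with $(x^*,m)\in F$. Then $h(x_k^*)\to h(x^*)$
whenever $x_k^*\to x^*\in W$ in norm.\newline
$\mathrm{(ii)}$ Assume that $F\cap U=\epi h\cap U$. Then $\epi h$ is
$w^*$-closed regarding $U$, the function $h^*$ is proper, and $h=h^{**}$ on
$W$.
\end{lemma}

\begin{proof}
(i) Write $F=\bigcup_nF_n$ with each $F_n$ $w^*$-closed, and let the
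convergence take place in the Banach space $X^*_M$. The set
$W_M:=W\cap X^*_M$ is nonempty, open and convex in $X^*_M$. It is covered by
the countably many relatively closed sets $\{y^*\in W_M:(y^*,m)\in F_n\}$, and
$h\le m$ on such a set. By Baire's theorem, $h$ is bounded above on a nonempty
open subset of $W_M$. Being convex and finite, it is continuous on $W_M$.

(ii) By (i), $\epi h$ is norm closed regarding $U$. By Theorem \ref{thm:CR},
it is $w^*$-closed regarding $U$. So the $w^*$-lsc hull of $h$ agrees with $h$
on $W$. A convex lsc function with a finite value is proper. By the
Fenchel--Moreau theorem this hull is $h^{**}$, and $h^*$ is proper.
\end{proof}

In the next theorem, attainment can even be replaced by a rate of convergence,
however slow. By an \emph{approximation scheme} we mean a sequence of
$w^*$-usc functions $d_n\le d$ on $X^*$, together with positive numbers
$\varepsilon_n\to0$. For example, if $\cD=\cL$, one can take
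$d_n=-L_{\lambda^n}^*$ for any sequence of multipliers $\lambda^n$, as in a
penalty method. The scheme \emph{converges at its rate} at $x^*$ if $d(x^*)$
is finite and
\[
d(x^*)-d_n(x^*)=O(\varepsilon_n)\quad\text{as }n\to\infty,
\]
with a constant that may depend on $x^*$.

\begin{theorem}[Dual solvability implies the hidden assumption and a zero gap]
\label{thm:gap}
Let $X$ be a Fr\'echet space and let $W\subset X^*$ be nonempty, norm open and
convex. Assume one of the following:\newline
$\mathrm{(a)}$ $(\Sigma)$ holds and $(D_{x^*})$ is solvable for every
$x^*\in W$.\newline
$\mathrm{(b)}$ Some approximation scheme converges at its rate at every
$x^*\in W$.\newline
Then $A\cap\dom f\ne\emptyset$ and $p(x^*)=d(x^*)$ for all $x^*\in W$.
\end{theorem}

\begin{proof}
The convex function $h:=-d$ is finite on $W$. Let $U:=W\times\R$. In case (a)
put $F:=\cD$. It is $w^*$-$\sigma$-compact by Lemma \ref{lem:Ksigma}, and
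solvability gives $F\cap U=\epi h\cap U$. In case (b) put
\[
F:=\bigcup_{m\ge1}\ \bigcap_{n\ge m}
\big\{(x^*,r):\ -d_n(x^*)\le r+\sqrt{\varepsilon_n}\big\},
\]
a countable union of $w^*$-closed sets. We have $F\subset\epi h$ because
$h\le-d_n$. For $x^*\in W$ we have $-d_n(x^*)\le h(x^*)+\sqrt{\varepsilon_n}$
for all large $n$. So again $F\cap U=\epi h\cap U$.

In both cases, \eqref{sandwich} and Lemma \ref{lem:function}(ii) give
\[
\overline{\cD}\cap U=\overline{\epi h}\cap U=\epi(-d)\cap U.
\]
This set is nonempty and contains no vertical line. By Lemma \ref{lem:DGV},
(H) holds and $\overline{\cD}=\epi(-p)$. Hence $p=d$ on $W$.
\end{proof}

In Example \ref{ex:c0} the dual problem is solvable on a dense subset of the
region where there is a gap. The next theorem shows that such a subset is
always of the first category.

\begin{theorem}[Generic unsolvability in the presence of a gap]
\label{thm:generic}
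Let $X$ be a Banach space, assume $(\Sigma)$, and let $d$ be finite on a
nonempty open convex set $W\subset X^*$. Then
$O:=\{x^*\in W:d(x^*)<p(x^*)\}$ is open, and the points $x^*\in O$ for which
$(D_{x^*})$ is solvable form a meager set. The same is true of the points of
$O$ where a given approximation scheme converges at its rate.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:function}(i), with $h=-d$ and $F=\cD$, the function $d$ is
continuous on $W$. If (H) fails, then $O=W$. Otherwise $-p$ is a proper convex
function majorized by $-d$, and so it is continuous on $W$. In both cases $O$
is open.

Write $\cD=\bigcup_m\cD_m$ with each $\cD_m$ $w^*$-compact, and consider the
sets
\begin{gather*}
\{x^*\in W:\ (x^*,-d(x^*))\in\cD_m\},\\
\{x^*\in W:\ d_n(x^*)\ge d(x^*)-\sqrt{\varepsilon_n}\ \text{ for all }n\ge m\}.
\end{gather*}
They are relatively closed in $W$. Those of the first kind cover the points of
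solvability, and those of the second kind cover the points where the scheme
converges at its rate. Let $R$ be any one of these sets. Theorem
\ref{thm:gap} applies to each open ball contained in $R$, with the rate
$\sqrt{\varepsilon_n}$ in the second case. So $O$ misses the interior of $R$,
and $R\cap O$ is nowhere dense.
\end{proof}

This leads to a criterion whose hypothesis mentions no topology on $X^*$.

\begin{corollary}\label{cor:radial}
Let $X$ be a Banach space and assume $(\Sigma)$. Suppose that, for each
$x^*\in X^*$, the problem $(D_{tx^*})$ is solvable for all sufficiently small
$t\ge0$. Then \textup{(H)} holds and $\inf(P_0)=\max(D_0)$.
\end{corollary}

\begin{proof}
The set $\dom(-d)$ is convex and absorbing. It is the projection of $\cD$, so
it is $w^*$-$\sigma$-compact. By Baire's theorem it has an interior point and,
being convex and absorbing, it contains an open ball $W$ centered at $0$.
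Since $d$ is concave and $d(0)$ is finite, $d$ is finite on $W$. Suppose that
$0$ lies in the open set $O$ of Theorem \ref{thm:generic}, and let $R$ be the
meager set of points of $O$ whose dual problem is solvable. By hypothesis
$X^*=\bigcup_{m\ge1}mR$, which contradicts Baire's theorem. Hence
$p(0)=d(0)<+\infty$.
\end{proof}

We close the section with systems whose index set carries no topology.

\begin{theorem}[The critical number of constraints]\label{thm:card}
Let $X$ be a separable nonreflexive Banach space. The least cardinality of $I$
for which there are data $f$, $C$ and $\{f_i\}_{i\in I}$ with $\cD$ norm
closed but not $w^*$-closed is $\mathfrak d$.
\end{theorem}

\begin{proof}
The set $\cD$ is the union of the corresponding sets for the finite subsystems
of $\sigma$, and each of these is $w^*$-$\sigma$-compact by Lemma
\ref{lem:Ksigma}. If $|I|<\mathfrak d$, then $\cD$ is a union of at most
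$\max\{|I|,\aleph_0\}<\mathfrak d$ $w^*$-compact sets. So Theorem \ref{thm:CR}
applies with $U=X^*\times\R$.

For the converse, fix $\xi\in X^{**}\setminus X$ and a sequence
$(z_n)_{n\ge1}$ in $X^*$ which separates the points of $X$. At most one
$x_0\in X$ agrees with $\xi$ on all the $z_n$. If there is such a point, add
to the sequence some $z_0$ with $\xi(z_0)\ne\langle z_0,x_0\rangle$. Let $Z$
be the norm closed span of the sequence. Then $\xi$ agrees on $Z$ with no
element of $X$. As a Polish space, $Z$ is a continuous image of $\N^\N$, and
so it is covered by $\mathfrak d$ of its norm compact subsets. Their closed
convex hulls are norm compact, and Example \ref{ex:index} gives the required
system.
\end{proof}

\section{Applications}

In this section $X$ is a Fr\'echet space. Recall that $\sigma$ is
\emph{Farkas--Minkowski} (FM) when it is consistent and $K$ is $w^*$-closed.
The usual existence theorem \cite[Corollary 5.1]{DGV23} requires
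$(0,-1)\notin\overline K$. The following one does not involve the weak$^*$
topology.

\begin{proposition}[Existence theorem and FM systems]
Assume $(\Sigma)$. Then the following are equivalent:\newline
$\mathrm{(i)}$ $\sigma$ is FM.\newline
$\mathrm{(ii)}$ $K$ is norm closed and every finite set of inequalities of
$\sigma$ has a solution in $C$.\newline
$\mathrm{(iii)}$ $K$ is norm closed and $(0,-1)\notin K$.
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). If $(0,-1)\in K$, some finite nonnegative
combination of the $f_i$ is at least $1$ on $C$. So (ii) implies (iii). Assume
(iii) and take $f\equiv0$ and $\cD=\cF=K$. Then $d(0)=0$, and Theorem
\ref{thm:Farkas} with $W=X^*$ gives (i).
\end{proof}

The next statement reduces to the dual half of Banach's theorem when
$P=\{0\}$.

\begin{proposition}[Sums, adjoint images and the conic Farkas Lemma]
Let $T$ be a continuous linear operator from $X$ to a metrizable locally
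convex space $Y$.\newline
$\mathrm{(i)}$ A finite sum of $w^*$-closed convex subsets of $X^*$ is
$w^*$-closed if and only if it is norm closed. The same holds for $T^*(B)$,
where $B\subset Y^*$ is $w^*$-closed and convex.\newline
$\mathrm{(ii)}$ Let $P\subset Y$ be a closed convex cone. The equivalence
\[
\big[\,Tx\in P\Longrightarrow\langle x^*,x\rangle\ge0\,\big]
\iff x^*\in T^*(P^+)
\]
holds for all $x^*\in X^*$ if and only if $T^*(P^+)$ is norm closed.
\end{proposition}

\begin{proof}
The sets in (i) are convex and $w^*$-$\sigma$-compact, so Theorem
\ref{thm:CR} applies. By the bipolar theorem, the implication in square
brackets means that $x^*\in\overline{T^*(P^+)}$. Thus (ii) follows from (i).
\end{proof}

In Fenchel duality, the conjugation formula and the exactness of the infimal
convolution are usually obtained together from a qualification condition.
In fact, exactness on an open set already implies the formula there.

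\begin{proposition}[Exact infimal convolutions]\label{prop:infconv}
Let $g_1,\dots,g_m\in\Gamma(X)$. Assume that the infimum
\[
h(x^*):=\inf\{g_1^*(x_1^*)+\dots+g_m^*(x_m^*):\ x_1^*+\dots+x_m^*=x^*\}
\]
is finite and attained for each $x^*$ in a nonempty norm open convex set $W$.
Then $\bigcap_j\dom g_j\ne\emptyset$ and $h=(g_1+\dots+g_m)^*$ on $W$.
\end{proposition}

\begin{proof}
The $w^*$-$\sigma$-compact set $F:=\sum_j\epi g_j^*$ has the same trace on
$W\times\R$ as $\epi h$, and $h^*=g_1+\dots+g_m$. Apply Lemma
\ref{lem:function}(ii).
\end{proof}

\begin{remark}\upshape
Take $X=L^1$ over a probability space and $W=L^\infty$. For a convex risk
measure on $L^\infty$, weak$^*$ lower semicontinuity is known as the Fatou
property. Suppose that finitely many risk measures have this property and that
every aggregate position can be shared optimally among them. By Proposition
\ref{prop:infconv}, their infimal convolution has the Fatou property too.
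\end{remark}

\begin{proposition}[A minimax theorem]
Let $\Lambda$ be a nonempty $\sigma$-compact convex subset of a topological
vector space. Let $\ell:C\times\Lambda\to\R$ be convex and lsc in the first
variable, and concave and usc in the second. Assume that the supremum
\[
\sup_{\lambda\in\Lambda}\ \inf_{x\in C}\
\{\ell(x,\lambda)-\langle x^*,x\rangle\}
\]
is finite and attained for each $x^*$ in a norm open convex set $W$ containing
$0$. Then
\[
\inf_{x\in C}\ \sup_{\lambda\in\Lambda}\ell(x,\lambda)
=\max_{\lambda\in\Lambda}\ \inf_{x\in C}\ell(x,\lambda).
\]
\end{proposition}

\begin{proof}
Let $g_\lambda\in\Gamma(X)$ be the extension of $\ell(\cdot,\lambda)$ by
$+\infty$ outside $C$. The function $(x^*,\lambda)\mapsto g_\lambda^*(x^*)$ is
convex. So $h:=\inf_\lambda g_\lambda^*$ is convex, and
$h^*=\sup_\lambda g_\lambda$. The set $F:=\bigcup_\lambda\epi g_\lambda^*$ is
$w^*$-$\sigma$-compact by Lemma \ref{lem:Ksigma}(i), and by hypothesis it has
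the same trace on $W\times\R$ as $\epi h$. Lemma \ref{lem:function}(ii) gives
$-h(0)=-h^{**}(0)=\inf_Xh^*$, which is the assertion.
\end{proof}

In a nonreflexive space, the values of the finite subproblems of a countable
problem may converge to a wrong limit on an open set of perturbations. By the
next result, this can only happen if they have no common rate of convergence
there.

\begin{proposition}[Discretization]
Let $I=\N$, let $p_n(x^*)$ be the value of $(P_{x^*})$ with only its first $n$
inequalities, and let $p_\infty:=\sup_np_n$. Let $\varepsilon_n\to0$ be
positive numbers. Assume that $p_\infty(x^*)$ is finite and
$p_\infty(x^*)-p_n(x^*)=O(\varepsilon_n)$ for each $x^*$ in a nonempty norm
open convex set $W$. Then \textup{(H)} holds and $p_\infty=p$ on $W$.
\end{proposition}

\begin{proof}
Since $p_\infty$ is finite on $W$, each set $\{x:f_i(x)\le0\}$ is nonempty.
Replace every $f_i$ by the indicator of this set. This changes neither $A$ nor
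$p$, and the Lagrange dual value becomes $p_\infty$. Apply Theorem
\ref{thm:gap}(b) with $d_n=p_n$.
\end{proof}

Lastly, let $X$ be a Banach space and consider the biconjugate relaxation
\[
\widehat p(x^*):=\inf\{f^{**}(z)-\langle z,x^*\rangle:\ z\in\widehat C,\
f_i^{**}(z)\le0\ \ \forall i\in I\},
\]
where the biconjugates are defined on $X^{**}$ and $\widehat C$ is the
weak$^*$ closure of $C$ in $X^{**}$. One has $\widehat p\le p$, and the
inequality may be strict. Correa, Hantoute and L\'opez \cite{CHL26} close this
gap under Slater and continuity conditions, after reinforcing the relaxation
when $I$ is infinite. Without such conditions, the stable Farkas Lemma still
transfers between the two problems.

\begin{proposition}[Descent from the bidual]\label{prop:bidual}
Let $X$ be a Banach space, assume $(\Sigma)$, and take $\cD=\cF$. Let
$W\subset X^*$ be an open convex set containing a point at which $d$ is
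finite. Then the following are equivalent:\newline
$\mathrm{(i)}$ $(x^*,-s)\in\epi f^*+K$ for all $(x^*,s)\in W\times\R$ with
$s\le\widehat p(x^*)$.\newline
$\mathrm{(ii)}$ $(x^*,-s)\in\epi f^*+K$ for all $(x^*,s)\in W\times\R$ with
$s\le p(x^*)$.\newline
In that case \textup{(H)} holds and $\widehat p=p$ on $W$.
\end{proposition}

\begin{proof}
Fenchel's inequality gives $d\le\widehat p$, so that
$\cF\subset\epi(-\widehat p)\subset\cE$. Hence (ii) implies (i), and also
$\widehat p=p$ on $W$. If (i) holds, then $\cF$ has the same trace on
$W\times\R$ as $\epi(-\widehat p)$. The latter set is norm closed, since
$-\widehat p$ is a supremum of norm continuous affine functions. Theorem
\ref{thm:Farkas} now gives (ii) and (H).
\end{proof}

\end{document}
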